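\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\x}{{\bf x}}
\newcommand{\Y}{{\bf Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\oa}{{\rm OA}(\lambda n^s,k,n,s)}
\newcommand{\PI}{P^{(k,s,\lambda)}_{n;I}}
\newcommand{\PL}{P^{(k,s,\lambda)}_{n}}

\title{Bounding the number of missing components of a non-empty orthogonal array polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
By using $p$-adic interpolation, we determine how far congruence conditions on the index can restrict the dimension of the polytope spanned by an orthogonal array (OA) and its isomorphic copies. Bulutoglu showed that such a polytope falls short of the linear relaxation only by whole irreducible components. His congruence leaves a number of candidate dimensions that is exponential in the number $k$ of columns. For $n\geq3$ symbols, strength $s$ and index $\lambda$, we prove that at most $s+2t$ components are missing, where $t$ is explicit and depends only on $n$, $s$ and the valuations of $\lambda$ at the primes dividing $n$. The bound also holds for the convex hull of all OAs with these parameters, when it is non-empty. For single arrays the bound is attained in every congruence class of indices, provided that $s=1$ or an explicit divisibility condition holds. For all $n\geq 3$, we characterize the sets of components that an array with index in a sufficiently fine congruence class can miss, apart from the last $O(\log k)$ components, and we show that this exception is needed. The arrays in such a class realize $k^{\tau+o(1)}$ dimensions, for an integer $\tau\leq t$. Moreover, if a power $q$ of a prime $p\geq s+2$ divides $n$ and $p\nmid\lambda$, then every non-empty OA polytope is full-dimensional, except for a set of $k$ of density at most $(s+2)/q$. Finally, we give corresponding bounds for the even components when $n=2$ and $s\geq 2$.
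\end{abstract}

\section{Introduction}
Let $n\geq2$, $k>s\geq1$ and $\lambda\geq1$ be integers, and let $N=\lambda n^s$. An {\em orthogonal array} (OA) of strength $s$ and index $\lambda$, written $\oa$, is an $N\times k$ array $\Y$ over $\{0,\ldots,n-1\}$ in which any $s$ columns contain every $s$-tuple $\lambda$ times. Its {\em frequency vector} $\x\in\Z^{n^k}$ records the multiplicity of each possible row. The frequency vectors are the non-negative integer solutions of a linear system. Following~\cite{Bul}, we write $\PI$ for their convex hull and $\PL$ for the linear relaxation. We call $\PI$ {\em full-dimensional} if the two have the same dimension.

For $u\subseteq[k]=\{1,\ldots,k\}$, let $L_u$ be the space of functions on $\{0,\ldots,n-1\}^k$ that depend only on the coordinates in $u$ and sum to zero along each of them. The spaces $U_d=\bigoplus_{|u|=d}L_u$, $0\leq d\leq k$, form an orthogonal decomposition of $\Q^{n^k}$ into pairwise non-equivalent irreducible representations of $S_n\wr S_k$~\cite[Theorem 5]{Bul}. An array has strength $s$ exactly when $\x$ is orthogonal to $U_1,\ldots,U_s$. Let
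$$T(\Y)=\{d\in\{s+1,\ldots,k\}\mid \x\perp U_d\}$$
index the other {\em missing components}. These are the further zeros of the dual distance distribution~\cite{Del}, or generalized wordlength pattern~\cite{XW}, of $\Y$. If $Q(\Y)$ is the convex hull of the $S_n\wr S_k$-orbit of $\x$, then
\begin{equation}\label{eq:dim}
\dim(Q(\Y))=\dim(\PL)-\sum_{d\in T(\Y)}\binom kd(n-1)^d .
\end{equation}
The same formula gives the dimension of a non-empty $\PI$ when $T(\Y)$ is replaced by $T_I=\bigcap_{\Y}T(\Y)$; see Theorem 7 and the proof of Theorem 1 in~\cite{Bul}.

Appa {\em et al.}~\cite{AMM} conjectured that a non-empty $\PI$ is full-dimensional when $\lambda=1$. Bulutoglu~\cite{Bul} proved for every $\lambda$ that
\begin{equation}\label{eq:omega}
T(\Y)\subseteq\Omega=\Big\{d\in\{s+1,\ldots,k\}\ \Big|\ \lambda\tbinom{d-1}{s}\equiv0 \pmod n\Big\}.
\end{equation}
Lee~\cite{Lee} recently determined the dimension for $\lambda=1$, prime powers $n$ and $k\leq n+1$, and found counterexamples to the conjecture. For $n=2$, Butler~\cite{But} showed that all odd components are missing when $s=3$ and $k\geq N/3$, and Eendebak~\cite{Een} proved a divisibility theorem for the first odd component that is not missing.

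Condition~(\ref{eq:omega}) treats each $d$ separately, and $\Omega$ contains every $d\equiv1\pmod{n\,s!}$ in its range. Hence it allows a positive proportion of the components to be missing, leaves exponentially many candidate dimensions, and can prove full-dimensionality only for $k\leq n\,s!$. In this paper we replace it by a joint condition, and we construct arrays that show how much any condition of this kind can achieve.

\begin{defn}\label{def:adm}
A finite set $T$ of integers larger than $s$ is {\em admissible} for $(n,s,\lambda)$ if there are integers $c,c_{s+1},c_{s+2},\ldots$ with $\gcd(c,n)=1$ such that
\begin{equation}\label{eq:adm}
c\lambda\binom{d-1}{s}=\sum_{i=s+1}^{d}c_i\,n^{i-s}\binom di\qquad\text{for all } d\in T .
\end{equation}
Let $\tau=\tau(n,s,\lambda)$ be the supremum of the sizes of the admissible sets.
\end{defn}

Reducing equation~(\ref{eq:adm}) modulo $n$ gives the congruence in~(\ref{eq:omega}). Let $\nu_p$ be the $p$-adic valuation. For primes $p\mid n$, define
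\begin{align*}
t_p&=\sup\{j\geq0\mid \nu_p(n^j)\leq\nu_p(\lambda(s+1)\cdots(s+j))\},\qquad t=\min_{p\mid n}t_p,\\
t_0&=\sup\{j\geq0\mid n^i \text{ divides } \lambda(s+1)\cdots(s+i)\text{ for all } i\leq j\}.
\end{align*}
Admissibility, $\tau$, $t$ and $t_0$ depend on $\lambda$ only through the numbers $\nu_p(\lambda)$ with $p\mid n$. Since $\nu_p(i!)\leq i/(p-1)$, the number $t$ is finite for $n\geq3$. The following two theorems are our main results.

\begin{thm}\label{thm:upper}
Let $n\geq3$, and let $\Y$ be an $\oa$. Then the following hold.
\begin{enumerate}
\item[(i)] $|T(\Y)|\leq s+\tau+t\leq s+2t$.
\item[(ii)] The elements of $T(\Y)$ that do not exceed $\max\{k/2,\ k-n(2s+2t+1)\log_2(nk)\}$ form an admissible set.
\end{enumerate}
Both statements hold for $T_I$ whenever $\PI\neq\emptyset$.
\end{thm}

\begin{thm}\label{thm:lower}
Fix $n\geq3$, $s$, $\lambda$ and any positive multiple $M$ of $n\lambda$. Let $\mathcal{Y}_k$ be the set of all ${\rm OA}(\lambda'n^s,k,n,s)$ with $\lambda'\equiv\lambda\pmod M$. Then the following hold.
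\begin{enumerate}
\item[(i)] Every admissible $T\subseteq[k]$ equals $T(\Y)$ for some $\Y\in\mathcal{Y}_k$.
\item[(ii)] For infinitely many $k$, some $\Y\in\mathcal{Y}_k$ has $|T(\Y)|=s+2\tau$ and $\max T(\Y)\leq k-\frac12\log_nk+O(1)$.
\item[(iii)] As $\Y$ ranges over $\mathcal{Y}_k$, $\dim(Q(\Y))$ takes $k^{\tau+o(1)}$ distinct values.
\item[(iv)] $t_0\leq\tau\leq t$, and $\tau=t$ if $s=1$.
\end{enumerate}
\end{thm}

Thus the bound $s+2t$ is attained whenever $s=1$ or $t_0=t$. The set $T(\Y)$ in Theorem~\ref{thm:lower}~(ii) is too large to be admissible, so the logarithm in Theorem~\ref{thm:upper}~(ii) has the right order. If $n=p^e\geq 3$, then $t_0=t$ whenever $s+t<pn$. For every such $n$, Legendre's formula applied to $t_0$ and $t$ shows that the largest value of $|T(\Y)|$ on $\bigcup_k\mathcal{Y}_k$ is
$$s+\frac{2\nu_p(\lambda)}{e-1/(p-1)}+O\big(\log(s+\nu_p(\lambda)+1)\big).$$
Theorem~\ref{thm:lower} concerns single arrays whose index $\lambda'$ may be very large. It does not assert that $T_I$ is large.

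For example, if $n=5$, $s=2$ and $5\nmid\lambda$, then~(\ref{eq:omega}) allows about $2k/5$ missing components. Here $t=0$, so at most two are missing, both within $O(\log k)$ of $k$, and two can occur. The method also gives exact dimensions for arbitrarily large $k$.

\begin{thm}\label{thm:full}
Let $p\geq s+2$ be a prime dividing $n$, and let $q=p^{\nu_p(n)}$. There is a set $E$ of positive integers, depending only on $q$ and $s$, with $|E\cap[K]|\leq(s+2)K/q$ for all $K$, such that $\PI$ is empty or full-dimensional whenever $k\notin E$ and $p\nmid\lambda$.
\end{thm}

In Section~\ref{sec:J}, we translate between arrays and integer functions on the subsets of $[k]$. In Section~\ref{sec:adm}, we study admissible sets and prove Theorem~\ref{thm:lower}~(iv). Section~\ref{sec:upper} contains the proofs of Theorems~\ref{thm:upper} and~\ref{thm:full}, and Section~\ref{sec:lower} completes the proof of Theorem~\ref{thm:lower}. Section~\ref{sec:two} treats $n=2$ and discusses what remains open.

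Throughout, $p$ is a prime dividing $n$, $e=\nu_p(n)$, $X$ is an indeterminate, and $(X)_i=X(X-1)\cdots(X-i+1)$. We write $\ind(\cdot)$ for the indicator of a statement. {\em Layer $d$} is the set of $d$-subsets of $[k]$. All lemmas hold for every $n\geq2$.

\section{$J$-characteristics as functions on sets of columns}\label{sec:J}
Let $\Lambda_k$ be the additive group of functions on the subsets of $[k]$ of the form
\begin{equation}\label{eq:Lambda}
a(u)=\sum_{v\subseteq u}n^{|v|}y(v),\qquad y(v)\in\Z .
\end{equation}
Let $\delta$ be the indicator of the symbol $0$, and let $\chi_u(w)=\prod_{i\in u}(1-n\delta(w_i))$. Then $\chi_u\in L_u$. For a vector $\x\in\Q^{n^k}$, put $a_\x(u)=\sum_w x(w)\chi_u(w)$. Up to sign, this is the $J$-characteristic $J^\x_u(0,\ldots,0)$ of~\cite{Bul}.

\begin{lem}\label{lem:to}
If $\x$ is the frequency vector of an $\oa$ $\Y$, then $a_\x\in\Lambda_k$, $a_\x(\emptyset)=N$, and $a_\x$ vanishes on the layers in $[s]\cup T(\Y)$.
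\end{lem}
\begin{proof}
Expanding $\chi_u$ gives equation~(\ref{eq:Lambda}), where $(-1)^{|v|}y(v)$ is the number of rows that are zero in all the columns in $v$. The other claims follow from $\chi_\emptyset=1$ and $\chi_u\in U_{|u|}$.
\end{proof}

The next lemma is a converse. Its last step is the standard device of making a signed array non-negative by adding copies of the full factorial; see~\cite{RS}.

\begin{lem}\label{lem:from}
Let $T\subseteq\{s+1,\ldots,k\}$. Suppose that $a\in\Lambda_k$ vanishes on the layers in $[s]\cup T$, and that $a(\emptyset)=cN$ for an integer $c$ prime to $n$. Then for every $M\geq1$ there is an ${\rm OA}(\lambda'n^s,k,n,s)$ $\Y$ with $\lambda'\equiv\lambda\pmod M$ and $T(\Y)=T$.
\end{lem}
\begin{proof}
Write $M=M_1M_2$, where $M_1$ divides a power of $n$ and $\gcd(M_2,n)=1$. Choose a multiple $c'$ of $(n-1)^kM_2$ with $cc'\equiv1\pmod{M_1}$. Let $\rho=(1-\delta)/(n-1)$, and define the integer vector
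$$x(w)=c'\sum_{v\subseteq[k]}y(v)\prod_{i\notin v}\rho(w_i)\prod_{i\in v}(\rho(w_i)-\delta(w_i)).$$
The sums of $\rho$, $\rho(1-n\delta)$, $\rho-\delta$ and $(\rho-\delta)(1-n\delta)$ over the symbols are $1$, $1$, $0$ and $n$. Hence $a_\x=c'a$.

The vector $\x$ is invariant under permutations of the non-zero symbols in each column. So is its projection onto $L_u$, which is therefore a multiple of $\chi_u$. This projection is zero if $a(u)=0$. Thus $\x\perp U_d$ for all $d\in[s]\cup T$.

For each $d\in[k]\setminus([s]\cup T)$ with $\x\perp U_d$, add $\chi_{[d]}$ to $\x$. This changes only the projection onto $U_d$. Finally, add an integer $b$ to every entry, where $b\equiv0\pmod{M_1}$, $bn^{k-s}\equiv\lambda\pmod{M_2}$, and $b$ is large enough to make all entries positive. The result is the frequency vector of an OA $\Y$ of strength $s$ with $T(\Y)=T$. Its index is $cc'\lambda+bn^{k-s}\equiv\lambda\pmod M$.
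\end{proof}

\section{Admissible sets}\label{sec:adm}
Let $R$ be the group of integer combinations of the polynomials $n^i\binom Xi$, $i\geq0$. Let $R_p$ consist of their combinations with rational coefficients of non-negative $p$-adic valuation. If $f\in R$, then $u\mapsto f(|u|)$ lies in $\Lambda_k$. Also,
\begin{equation}\label{eq:shift}
n^i\binom{X-1}{i}=\sum_{l=0}^i(-1)^{i-l}n^i\binom Xl\in R .
\end{equation}

For $f\in\Q[X]$, let $\gamma(f)$ be the least $p$-adic valuation of a coefficient of $f$ in the monomial basis. By Gauss's lemma, $\gamma(fg)=\gamma(f)+\gamma(g)$. The substitutions $X\mapsto b\pm X$ with $b\in\Z$ preserve $\gamma$. Put
$$\psi(i)=\nu_p(n^i/i!)\geq0,\qquad \psi^*(z)=\min\{\psi(i)\mid i\geq\max(z,0)\}.$$
Binomial coefficients are integers, so $\psi(i+j)\leq\psi(i)+\psi(j)$. Hence
\begin{equation}\label{eq:sub}
\psi(j)+\psi^*(z-j)\geq\psi^*(z).
\end{equation}
The inequality in the definition of $t_p$ is equivalent to $\psi(s+j)\leq\nu_p(N/s!)$. Hence
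\begin{equation}\label{eq:tp}
\psi^*(z)\leq\nu_p(N/s!)\quad\Longrightarrow\quad z\leq s+t_p .
\end{equation}

Part (i) of the next lemma is the polynomial case of Strassmann's bound on the number of zeros of a $p$-adic power series~\cite{Str}. Valuations of factorials play a similar role in Ward's bound for divisible codes~\cite{Ward}.

\begin{lem}\label{lem:gauss}
The following hold.
\begin{enumerate}
\item[(i)] If $g\in R_p$ has at least $z$ distinct integer zeros, then $\gamma(g)\geq\psi^*(z)$.
\item[(ii)] If $f\in\Q[X]$ vanishes on $[s]$, then $\gamma(f)\leq\nu_p(f(0)/s!)$.
\item[(iii)] Take $z+1$ distinct integers whose differences have valuation at most $\beta$. If $r\in\Q[X]$ has degree at most $z$, and its values at these integers have valuation at least $z(\beta+e)$, then $r\in R_p$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Write $g=g_0+g_1$, where $g_0$ collects the multiples of $n^i\binom Xi$ with $i<z$. Then $\gamma(g_1)\geq\psi^*(z)$, and we may assume $z\geq1$. A monic integer polynomial of degree $z$ divides $g$, and $-g_0$ is the remainder of $g_1$ on division by it. So $\gamma(g_0)\geq\gamma(g_1)$.

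(ii) Write $f=(X-1)\cdots(X-s)h$. Then $\gamma(f)=\gamma(h)\leq\nu_p(h(0))$.

(iii) Lagrange's formula gives $\gamma(r)\geq ze$. Each $X^l$ with $l\leq z$ is an integer combination of $\binom X0,\ldots,\binom Xz$, so $r\in R_p$.
\end{proof}

\begin{lem}\label{lem:equiv}
For a finite set $T$ of integers larger than $s$, the following are equivalent.
\begin{enumerate}
\item[(a)] $T$ is admissible.
\item[(b)] Some $f\in R$ vanishes on $[s]\cup T$ and has $f(0)=cN$ for an integer $c$ prime to $n$.
\item[(c)] For each $p\mid n$, some $f\in R_p$ vanishes on $[s]\cup T$ and has $\nu_p(f(0))=\nu_p(N)$.
\end{enumerate}
In (b), $f$ can be chosen of degree at most $\max([s]\cup T)$.
\end{lem}
\begin{proof}
By equation~(\ref{eq:shift}), the elements of $R$ that vanish on $[s]$ and equal $cN$ at $0$ are exactly the polynomials
$$(-1)^s\Big(cN\binom{X-1}{s}-\sum_{i>s}c_in^i\binom Xi\Big),\qquad c_i\in\Z .$$
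So (a) and (b) are equivalent, and the terms with $i>\max([s]\cup T)$ can be dropped. Clearly (b) implies (c). The integers $c$ for which some $f\in R$ vanishes on $[s]\cup T$ and has $f(0)=cN$ form an ideal. If (c) holds, then clearing denominators shows that for each $p\mid n$ this ideal contains an integer prime to $p$. Its generator is then prime to $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}~(iv)]
Let $T$ be admissible, and take $f$ as in Lemma~\ref{lem:equiv}~(b). By Lemma~\ref{lem:gauss}, $\psi^*(s+|T|)\leq\gamma(f)\leq\nu_p(N/s!)$ for every $p\mid n$. So $\tau\leq t$ by~(\ref{eq:tp}).

Next, let $T$ be any set of $t_0$ integers that are larger than $s$ and prime to $n$, and let $f=N\binom{X-1}{s}\prod_{d\in T}(X-d)$. The product is an integer combination of the polynomials $(X-s-1)_j$ with $j\leq t_0$. For these $j$,
$$N\binom{X-1}{s}(X-s-1)_j=\lambda(s+1)\cdots(s+j)\,n^s\binom{X-1}{s+j}\in R$$
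by equation~(\ref{eq:shift}). So $f$ satisfies Lemma~\ref{lem:equiv}~(b), and $\tau\geq t_0$.

Finally, let $s=1$. For each $p\mid n$, choose $i_p\geq t+1$ with $\psi(i_p)\leq\nu_p(N)$, which is possible because $t\leq t_p$. Let $L=n^{\max_pi_p}$ and $T=\{1+L,\ldots,1+tL\}$. Fix $p$, put $i=i_p$, and let
$$f=N\prod_{l=0}^{i-1}(X-1-lL).$$
Then $f$ vanishes on $\{1\}\cup T$, and $\nu_p(f(0))=\nu_p(N)$. The difference $f-N(X-1)^i$ is $L$ times an integer polynomial of degree at most $i$, so it lies in $R$. Moreover, $n^i(X-1)^i/i!$ is the coefficient of $\zeta^i$ in
$$\exp(n(X-1)\zeta)=\sum_{l\geq0}n^l\binom{X-1}{l}\Big(\sum_{j\geq1}\frac{n^{j-1}}{j!}\zeta^j\Big)^l .$$
It lies in $R_p$ because $\nu_p(j!)\leq j-1$. Since $\psi(i)\leq\nu_p(N)$, we get $f\in R_p$. Hence $T$ is admissible by Lemma~\ref{lem:equiv}~(c), and $\tau=t$.
\end{proof}

\section{Bounding the number of missing components}\label{sec:upper}
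We pass from $\Lambda_k$ to one variable by averaging over layers, as in Minsky and Papert~\cite{MP}. For $a$ as in equation~(\ref{eq:Lambda}) and $0\leq d\leq m\leq k$, the mean of $a$ over the $d$-subsets of $[m]$ is $F_m(d)$, where
\begin{equation}\label{eq:avg}
F_m(X)=\sum_{i=0}^m\frac{y_i}{\binom mi}\,n^i\binom Xi,\qquad y_i=\sum_{v\subseteq[m],\,|v|=i}y(v)\in\Z .
\end{equation}
To see all the layers we need $m=k$, but then the denominators can have valuation as large as $\log_pk$. To get a bound that is independent of $k$, we first expand $a$ in an integral basis.

Call $A=\{j_1<j_2<\cdots\}\subseteq[k]$ a {\em ballot set} if $j_l\geq2l$ for all $l$. The following lemma goes back to Frankl~\cite{Fra} and Bier~\cite{Bier}. We include a short proof.

\begin{lem}\label{lem:ballot}
For $0\leq d\leq k$, the functions $u\mapsto\ind(A\subseteq u)$, where $A$ is a ballot set with $|A|\leq\min(d,k-d)$, form a $\Z$-basis of the integer functions on layer $d$.
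\end{lem}
\begin{proof}
Subsets of ballot sets are ballot sets. So, by inclusion--exclusion, the functions $\ind(A\cap u=\emptyset)$ for the same sets $A$ arise from the given functions by a unimodular change of basis. By complementing $u$, we may therefore assume $d\leq k/2$. The case $d=0$ is trivial.

For $d\geq1$ we use induction on $k$. The sets $A$ that avoid $k$ are exactly those listed for $(k-1,d)$. The sets that contain $k$ are those listed for $(k-1,d-1)$, with $k$ adjoined. Split the sets $u$ in the same way. The inclusion matrix becomes block triangular, and its two diagonal blocks are unimodular by induction.
\end{proof}

\begin{lem}\label{lem:expand}
Every $a\in\Lambda_k$ can be written as a sum over ballot sets
$$a(u)=\sum_An^{|A|}\,\ind(A\subseteq u)\,g_A(|u|-|A|),\qquad g_A\in R .$$
If $a$ vanishes on layer $d$, then $g_A(d-|A|)=0$ whenever $|A|\leq d\leq k/2$.
\end{lem}
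\begin{proof}
By Lemma~\ref{lem:ballot}, on layer $i$ we have $y(v)=\sum_{|A|\leq i}c_{A,i}\ind(A\subseteq v)$ with integers $c_{A,i}$. If $A\subseteq u$, then $\binom{|u|-|A|}{i-|A|}$ sets of size $i$ lie between $A$ and $u$. So we can take $g_A=\sum_{i\geq|A|}c_{A,i}n^{i-|A|}\binom{X}{i-|A|}$. On a layer $d\leq k/2$, the terms with $|A|>d$ vanish, and the remaining functions $\ind(A\subseteq u)$ are linearly independent by Lemma~\ref{lem:ballot}.
\end{proof}

The zeros above $k/2$ are visible from the top of the lattice of subsets, while the index is visible from the bottom. The next lemma links them by expanding at the top and averaging at the bottom.

\begin{lem}\label{lem:top}
Let $\Y$ be an $\oa$ with $s<k/2$. There are an integer $m$ and, for each ballot set $A$, a polynomial $g_A\in R$ and an integer $0\leq l_A\leq|A|$ with $p\nmid\binom m{l_A}$, such that the following hold.
\begin{enumerate}
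\item[(i)] $g_A(k-|A|-d)=0$ for all $d\in T(\Y)$ with $k/2\leq d\leq k-|A|$.
\item[(ii)] The polynomial
\begin{equation}\label{eq:f}
f(X)=\sum_A\frac{n^{|A|}}{\binom m{l_A}}\binom{m-X}{l_A}\,g_A(k-|A|-X)
\end{equation}
vanishes on $[s]$ and has $f(0)=N$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $a=a_\x$ be as in Lemma~\ref{lem:to}. Since $\ind(v\cap u=\emptyset)=\sum_{w\subseteq v}(-1)^{|w|}\ind(w\subseteq u)$, the function $u\mapsto a([k]\setminus u)$ also lies in $\Lambda_k$. Applying Lemma~\ref{lem:expand} to it gives polynomials $g_A$ that satisfy (i) and
$$a(u)=\sum_An^{|A|}\,\ind(A\cap u=\emptyset)\,g_A(k-|A|-|u|).$$
Let $p^r\leq k+1<p^{r+1}$, and put $m=\lfloor(k+1)/p^r\rfloor p^r-1$. Then $m+1>(k+1)/2$, so $k/2\leq m\leq k$. The last $r$ base-$p$ digits of $m$ equal $p-1$, and $m<p^{r+1}$. By Lucas's theorem, $p\nmid\binom ml$ for $0\leq l\leq m$.

Let $l_A=|A\cap[m]|$. The mean of $\ind(A\cap u=\emptyset)$ over the $d$-subsets $u$ of $[m]$ is $\binom{m-d}{l_A}/\binom m{l_A}$. So for $0\leq d\leq m$, $f(d)$ is the mean of $a$ over these subsets. Since $s<m$, this proves (ii).
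\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $a=a_\x$. If $s\geq k/2$, then $|T(\Y)|\leq k-s\leq s$ and $T(\Y)\cap[1,k/2]$ is empty, hence admissible. Suppose $s<k/2$. Apply Lemma~\ref{lem:expand} to $a$. The polynomial $g_\emptyset$ has $g_\emptyset(0)=N$, and it vanishes on $[s]$ and on $T(\Y)\cap[1,k/2]$. So the latter set is admissible and has at most $\tau$ elements.

Now let $z=|T(\Y)\cap[k/2,k]|$, and take $g_A$ and $f$ from Lemma~\ref{lem:top}. At most $|A|$ elements of $T(\Y)$ exceed $k-|A|$, so $g_A$ has at least $z-|A|$ distinct integer zeros. By Lemma~\ref{lem:gauss}~(i) and inequality~(\ref{eq:sub}), the term of $A$ in equation~(\ref{eq:f}) has $\gamma$ at least
$$e|A|-\nu_p(l_A!)+\psi^*(z-|A|)\ \geq\ \psi(|A|)+\psi^*(z-|A|)\ \geq\ \psi^*(z).$$
Lemma~\ref{lem:gauss}~(ii) now gives $\psi^*(z)\leq\gamma(f)\leq\nu_p(N/s!)$. By~(\ref{eq:tp}), $z\leq s+t_p$ for every $p\mid n$. Together with $\tau\leq t$, this proves (i).

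For (ii), put $\omega=(2s+2t+1)\log_2(nk)$. It remains to show that $T'=T(\Y)\cap[1,k-n\omega]$ is admissible, and we may assume $T'\neq\emptyset$. Let $Z=[s]\cup T'$. By (i), $|Z|\leq2s+2t$.

Fix $p\mid n$. Let $\pi$ be the least power of $p$ with $\pi\geq\omega$, and let $m\leq k$ be maximal with $m\equiv-1\pmod\pi$. Then $m>k-n\omega$, so $Z\subseteq[m]$. The polynomial $F_m$ of equation~(\ref{eq:avg}) vanishes on $Z$ and has $F_m(0)=N$. Let $h$ be the sum of its terms with $i\geq\pi$. By Lucas's theorem, $p\nmid\binom mi$ for $i<\pi$, so $F_m-h\in R_p$. By Kummer's theorem, $\nu_p\binom mi\leq\log_2k$ for all $i\leq m$. Hence the values of $h$ at integers have valuation at least
$$\pi-\log_2k\ \geq\ |Z|\log_2(nk)\ \geq\ |Z|(\log_2k+e).$$
Let $r$ be the polynomial of degree at most $|Z|$ that agrees with $h$ on $Z\cup\{0\}$. By Lemma~\ref{lem:gauss}~(iii), $r\in R_p$. Then $F_m-h+r$ satisfies Lemma~\ref{lem:equiv}~(c), which proves (ii).

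The last claim holds because $T_I\subseteq T(\Y)$ and subsets of admissible sets are admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Let $p\nmid\lambda$, and suppose that $d\in T(\Y)$ for some $\Y$. We have $F_k=\sum_iy_in^i(X)_i/(k)_i$. The terms with $i>s$ vanish on $\{0,\ldots,s\}$, so the other terms add up to $(-1)^sN\binom{X-1}{s}$. Divide the equation $F_k(d)=0$ by $(d-1)_s$. This expresses $N/s!$ as an integer combination of the numbers $n^i/(k)_i$ with $s<i\leq k$. Since $p\nmid\lambda s!$, there is a $j\in[k-s]$ with $\nu_p((k)_{s+j})\geq je$.

Let $k-l$, where $0\leq l<s+j$, be a factor of $(k)_{s+j}$ of largest valuation. The valuation of any other factor is at most that of its distance to $k-l$. So
$$je\leq\nu_p(k-l)+\nu_p(l!\,(s+j-1-l)!)\leq\nu_p(k-l)+\nu_p((s+j-1)!).$$
The last term is $0$ for $j\leq2$, because $p\geq s+2$. For $j\geq3$, it is at most $(s+j-2)/(p-1)\leq(j-1)/2$. Hence $\nu_p(k-l)\geq e+(j-1)/2$, and $j-1\geq\max(0,l-s)$. Thus $k$ lies in
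$$E=\bigcup_{l\geq0}\big\{l+bqp^{\lceil\max(0,l-s)/2\rceil}\ \big|\ b=1,2,\ldots\big\}.$$
Finally, $|E\cap[K]|\leq\frac Kq\big(s+1+\frac2{p-1}\big)\leq(s+2)K/q$.
\end{proof}

\section{Constructing arrays with many missing components}\label{sec:lower}
A polynomial in $R$ changes little, $p$-adically, when its argument is shifted by a high power of $n$. The next lemma uses a majority function to switch such a shift on near the top of the lattice of subsets. Every zero, including $1,\ldots,s$, then appears a second time.

\begin{lem}\label{lem:double}
Let $T$ be admissible, $Z=[s]\cup T$ and $D=\max Z$. For $m\geq D$, let $\Delta=D!\,n^{2m+D+1}$ and $k=\Delta+m$. Then for every $M\geq1$ there is an ${\rm OA}(\lambda'n^s,k,n,s)$ $\Y$ with $\lambda'\equiv\lambda\pmod M$ and $T(\Y)=T\cup(Z+\Delta)$.
\end{lem}
\begin{proof}
Take $f$ of degree at most $D$ as in Lemma~\ref{lem:equiv}~(b). Let $\mu(u)=\ind(|u\cap[2m+1]|>m)$, and define
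$$a(u)=f\big(|u|-\Delta\mu(u)\big)=f(|u|)+\mu(u)\big(f(|u|-\Delta)-f(|u|)\big).$$
The first summand lies in $\Lambda_k$. The second is a polynomial of degree at most $2m+D+1$ in the variables $\ind(i\in u)$. So it is a combination of the functions $\ind(v\subseteq u)$ with $|v|\leq2m+D+1$. Since $D!f\in\Z[X]$, its values are multiples of $n^{2m+D+1}$. By M\"obius inversion, so are its coefficients. Hence $a\in\Lambda_k$.

If $|u|\leq m$, then $\mu(u)=0$. If $|u|\geq\Delta$, then $u$ omits at most $m$ elements of $[k]$, so $\mu(u)=1$. Thus $a(\emptyset)=f(0)$, and $a$ vanishes on the layers in $Z\cup(Z+\Delta)$. Now apply Lemma~\ref{lem:from}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}~(i)--(iii)]
For (i), take $f$ as in Lemma~\ref{lem:equiv}~(b), and apply Lemma~\ref{lem:from} to $a(u)=f(|u|)$.

For (ii), apply Lemma~\ref{lem:double} to a fixed admissible set $T$ of size $\tau$, and let $m\to\infty$. Then $|T(\Y)|=s+2\tau$, $\max T(\Y)=k-m+D$ and $\log_nk=2m+O(1)$.

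For (iii), every index $\lambda'\equiv\lambda\pmod M$ has the same valuations as $\lambda$ at the primes dividing $n$. So it has the same admissible sets and the same $t$. By Theorem~\ref{thm:upper}, only $O(k^\tau(\log k)^{s+2t})$ sets occur as $T(\Y)$ with $\Y\in\mathcal{Y}_k$.

For the reverse estimate, keep $T$, $D$ and $f$ as in (ii), and put $z=s+\tau$ and $L=(nD!)^{z+1}$. We claim that $T'=\{d+j_dL\mid d\in T\}$ is admissible for all integers $j_d\geq0$. Fix $p\mid n$ and let $\beta=\nu_p(D!)$. A difference of two distinct elements of $\{0,\ldots,s\}\cup T'$ is congruent modulo $L$ to a non-zero integer of absolute value at most $D$. So it has valuation at most $\beta$. The values of $f$ on $T'$ are multiples of $L/D!$, so they have valuation at least $z(\beta+e)$. Let $r$ be the polynomial of degree at most $z$ that vanishes on $\{0,\ldots,s\}$ and agrees with $f$ on $T'$. By Lemma~\ref{lem:gauss}~(iii), $r\in R_p$. Then $f-r$ satisfies Lemma~\ref{lem:equiv}~(c), which proves the claim.

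Hence there are at least $\lfloor k/(2L)\rfloor^\tau$ admissible subsets of $[1,k/2]$, and each of them occurs by (i). On this interval, $\binom kd(n-1)^d$ at least doubles when $d$ increases by one. So different subsets give different dimensions in equation~(\ref{eq:dim}).
\end{proof}

\section{The $n=2$ case and discussion}\label{sec:two}
A two-symbol array that is invariant under complementing all its entries misses every odd component. So the restriction $n\geq3$ is needed for a bound that is independent of $k$. The even components of a two-symbol array, however, behave like the components of a four-symbol array with the same number of rows.

\begin{thm}\label{thm:two}
Let $n=2$, $s\geq2$ and $\sigma=\lfloor s/2\rfloor$. Let $\hat t$ and $\hat\tau$ be the values of $t$ and $\tau$ for the parameters $(4,\sigma,N/4^\sigma)$. Then the following hold.
\begin{enumerate}
\item[(i)] For every ${\rm OA}(\lambda2^s,k,2,s)$ $\Y$, the set $T(\Y)$ has at most $\sigma+\hat\tau+\hat t+1$ even elements.
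\item[(ii)] For every $M\geq1$ and infinitely many $k$, there is an ${\rm OA}(\lambda'2^s,k,2,s)$ $\Y$ with $\lambda'\equiv\lambda\pmod M$ such that $T(\Y)$ has $\sigma+2\hat\tau$ even elements.
\end{enumerate}
\end{thm}
\begin{proof}
Write $R^{(2)}$ and $R^{(4)}$ for the group $R$ with $n=2$ and $n=4$. Let $p=2$, and let $\psi$ and $\psi^*$ refer to $n=4$. Comparing coefficients in $(1+2\zeta)^{2X}=(1+4(\zeta+\zeta^2))^X$ gives
\begin{equation}\label{eq:24}
2^i\binom{2X}{i}=\sum_{i/2\leq j\leq i}\binom{j}{i-j}4^j\binom Xj .
\end{equation}
By this identity and Pascal's rule, $g(2X)$ and $g(2X+1)$ lie in $R^{(4)}$ for all $g\in R^{(2)}$.

(i) If $s\geq k/2$, then $\{s+1,\ldots,k\}$ has at most $\sigma+1$ even elements. So let $s<k/2$. Apply Lemma~\ref{lem:expand} to $a_\x$. The polynomial $g_\emptyset(2X)$ shows that the halves of the even elements of $T(\Y)\cap[1,k/2]$ form an admissible set for $(4,\sigma,N/4^\sigma)$. There are at most $\hat\tau$ of them.

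Let $z$ be the number of even elements of $T(\Y)\cap[k/2,k]$, and take $g_A$ and $f$ from Lemma~\ref{lem:top}. Fix $A$ and put $j=\lfloor|A|/2\rfloor$. The polynomial $g_A(k-|A|-2X)$ has at least $z-j-1$ distinct integer zeros. It arises from an element of $R^{(4)}$ by a substitution $X\mapsto b-X$, so its $\gamma$ is at least $\psi^*(z-j-1)$. At least $\lfloor l_A/2\rfloor$ of the linear factors of $(m-2X)_{l_A}$ are divisible by $2$. Therefore
$$\gamma\left(\binom{m-2X}{l_A}\right)\geq\lfloor l_A/2\rfloor-\nu_2(l_A!)=-\nu_2(\lfloor l_A/2\rfloor!)\geq-\nu_2(j!).$$
Hence the term of $A$ in $f(2X)$ has $\gamma$ at least $\psi(j)+\psi^*(z-j-1)\geq\psi^*(z-1)$. Since $f(2X)$ vanishes on $[\sigma]$ and equals $N$ at $0$, Lemma~\ref{lem:gauss}~(ii) and~(\ref{eq:tp}) give $z-1\leq\sigma+\hat t$.

(ii) Let $\hat T$ be an admissible set of size $\hat\tau$ for $(4,\sigma,N/4^\sigma)$, and take $F\in R^{(4)}$ with $F(0)=cN$ as in Lemma~\ref{lem:equiv}~(b). Let $f_0=(-1)^scN\binom{X-1}{s}\in R^{(2)}$. Then $F(X)-f_0(2X)$ lies in $R^{(4)}$ and vanishes on $\{0,\ldots,\sigma\}$. So it is an integer combination of the polynomials $4^j\binom Xj$ with $j>\sigma$.

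By equation~(\ref{eq:24}), $4^j\binom{2X}{2j}$ equals $4^j\binom Xj$ plus an integer combination of the polynomials $4^l\binom Xl$ with $l>j$. Hence $F(X)-f_0(2X)$ agrees on $\hat T$ with a finite sum $\sum_{j>\sigma}b_j4^j\binom{2X}{2j}$, where $b_j\in\Z$. Since $2j>s$ for $j>\sigma$, the polynomial $f_0+\sum_{j>\sigma}b_j4^j\binom X{2j}\in R^{(2)}$ shows that $\{2d\mid d\in\hat T\}$ is admissible for $(2,s,\lambda)$. Now apply Lemma~\ref{lem:double}, in which $\Delta$ is even.
\end{proof}

For $n=2$ and even $s$, the set $T_I$ is a union of pairs $\{d-1,d\}$ with $d$ even, together possibly with $k$~\cite[Theorems 1 and 8]{Bul}. Theorem~\ref{thm:two} then gives $|T_I|\leq s+4\hat t+3$ for every non-empty $P^{(k,s,\lambda)}_{2;I}$, which is again independent of $k$.

The restrictions in~\cite{Bul} come from applying a congruence to each feasible point separately. For $n\geq3$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that this approach can reduce the list of candidate dimensions from exponential size to $k^{\tau+o(1)}$, and no further, whatever modulus is used. A list of smaller polynomial order for $\dim(\PI)$ must use the size of $\lambda$, through the non-negativity constraints, or must combine non-isomorphic arrays. Two gaps remain. When $\tau<t$, we have located the largest value of $|T(\Y)|$ only between $s+2\tau$ and $s+\tau+t$. For $n=2$, the bounds in Theorem~\ref{thm:two} differ by one even when $\hat\tau=\hat t$.

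\end{document}
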